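# A short proof of the characterization of Fréchet differentiability by the weakened subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a finite-dimensional real normed space, $f:X\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{int}\operatorname{dom}f$. Ginchev showed that the weakened subdifferential $\partial^wf(x)$ is a singleton exactly when $f$ is Fréchet differentiable at $x$. We give a short proof, with no continuity assumption on $f$. The weakened derivative is evaluated on bounded sets of directions, and the required uniformity then follows from one inclusion of the unit ball in a sum of segments. In a Banach space the same argument shows that a singleton $\partial^wf(x)$ gives Gâteaux differentiability, provided that the weakened derivative is bounded above on some ball. An example in $\ell^2$ shows that this proviso cannot be omitted.

**Key words:** weakened subdifferential, Fréchet differentiability.

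**2020 Mathematics Subject Classification:** 49J52, 26B05.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and open unit ball $B$. We consider a function $f:X\to\mathbb R\cup\{+\infty\}$, a point $x\in\operatorname{int}\operatorname{dom}f$ and a functional $\zeta\in X^*$. We write $\Delta f(y,v,t)=f(y+tv)-f(y)$.

For a locally Lipschitz function, the Clarke subdifferential is a singleton precisely at the points of strict differentiability [2]. To capture Fréchet differentiability instead, Ginchev [5] restricted the base points in Clarke's difference quotient to a distance $O(t)$ from $x$. His *weakened derivative* and *weakened subdifferential* are

$$f^w(x,v)=\lim_{k\to\infty}\ \limsup_{t\downarrow0}\ \sup_{y\in x+ktB}\frac1t\,\Delta f(y,v,t),$$

$$\partial^wf(x)=\{\xi\in X^*\mid\langle\xi,v\rangle\le f^w(x,v)\ \text{ for all }v\in X\}.$$

The values $\pm\infty$ are allowed for $f^w(x,v)$. The related derivative of Michel and Penot [6] uses the base points $x+tu$, with one $u$ at a time.

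**Theorem 1 (Ginchev [5]).** *For finite-dimensional $X$ the following conditions are equivalent:*

*a) $f$ has the Fréchet differential $\zeta$ at $x$;*

*b) $\partial^wf(x)=\{\zeta\}$;*

*c) $f^w(x,v)=\langle\zeta,v\rangle$ for all $v\in X$.*

This is the result announced in the abstract of [5], and it combines Theorems 2, 4 and 5 there. In [5, Theorem 6] condition b) also includes the requirement that $f$ be Lipschitz near $x$. That requirement is not needed for b) ⇒ a), and it does not follow from a).

**Example 1** (cf. [5, Example 2]). The function $f(u)=|u|^{3/2}\sin(1/u)$ on $\mathbb R$, with $f(0)=0$, is differentiable at $0$. Its derivative is unbounded in every neighbourhood of $0$, so it is not Lipschitz there.

The aim of this note is to prove Theorem 1 more simply. The difficulty is that $f^w$ controls one direction at a time, while a) requires an estimate uniform in the direction. In [5] this is overcome by splitting the space into orthants, sorting the coordinates of each direction by size, and making two-sided estimates along the resulting path. We observe instead that the usual proof of sublinearity works for sets of directions (Section 2). The uniform estimate then takes one line (Section 3). Section 3 also treats the Banach space statements of [5], one of which needs an additional hypothesis.

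The only result we quote is the Separation Theorem, in the following form ([7, Corollary 11.5.2], [8, Theorem 3.4]).

**(S)** *Let $C\ne X$ be a nonempty convex subset of $X$. If $X$ is finite-dimensional, or if $C$ has an interior point, then some nonzero $\xi\in X^*$ is bounded above on $C$.*

## 2 The weakened derivative on sets of directions

Passing to the function $h\mapsto f(x+h)-f(x)-\langle\zeta,h\rangle$ moves $x$ to the origin and subtracts $\langle\zeta,v\rangle$ from each difference quotient. In this section and in all proofs we therefore assume that

$$x=0,\qquad f(0)=0,\qquad \zeta=0.$$

For a nonempty bounded set $V\subset X$ put

$$p(V)=\lim_{k\to\infty}\ \limsup_{t\downarrow0}\ \sup_{y\in ktB,\ v\in V}\frac1t\,\Delta f(y,v,t).$$

For each $k$, the increments here are finite once $t$ is small, because $0\in\operatorname{int}\operatorname{dom}f$. Equivalently, $p(V)$ is the infimum of the real numbers $c$ such that, for every $k>0$ and all sufficiently small $t>0$,

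$$\Delta f(y,v,t)\le ct\qquad\text{for all }y\in ktB,\ v\in V.\tag{1}$$

Clearly $p(V)$ increases with $V$. We write $p(v)$ for $p(\{v\})=f^w(0,v)$, so that $p(0)=0$. We also write $[a,b]v=\{\lambda v\mid a\le\lambda\le b\}$.

**Proposition 1.** *Let $0\in\partial^wf(0)$, so that $p$ takes values in $[0,+\infty]$. Let $V,W\subset X$ be nonempty and bounded.*

*a) $p(V+W)\le p(V)+p(W)$.*

*b) $p([a,b]v)\le b\,p(v)$ for $v\in X$ and $0<a\le b$.*

*c) If $V=-V$ and $p(V)=0$, then $f(tv)/t\to0$ as $t\downarrow0$, uniformly in $v\in V$.*

*Proof.* In a) and b) we may assume that the right-hand side is finite. Fix $k>0$, and choose $r$ with $V\subset rB$.

a) Let $c>p(V)$ and $d>p(W)$. If $y\in ktB$ and $v\in V$, then $y+tv\in(k+r)tB$. Hence, for small $t$, (1) gives for all such $y,v$ and all $w\in W$

$$\Delta f(y,v+w,t)=\Delta f(y,v,t)+\Delta f(y+tv,w,t)\le(c+d)t.$$

b) Let $c>p(v)$, so that $c>0$. If $y\in ktB$, $\lambda\in[a,b]$ and $s=\lambda t$, then $y\in(k/a)sB$ and $s\le bt$. Hence, for small $t$, (1) gives for all such $y,\lambda$

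$$\Delta f(y,\lambda v,t)=\Delta f(y,v,s)\le cs\le bct.$$

c) We have $f(tv)=\Delta f(0,v,t)$ and $-f(tv)=\Delta f(tv,-v,t)$. Apply (1) to both, with $k=r$ and arbitrary $c>0$. □

Part b) with $a=b=\lambda$ gives $p(\lambda v)\le\lambda p(v)$, and the same inequality for $1/\lambda$ and $\lambda v$ gives equality. Thus the function $v\mapsto p(v)$ is positively homogeneous, and by a) it is convex.

## 3 Differentiability

*Proof of Theorem 1.* a) ⇒ c). For fixed $k$ and $v$ we have

$$|\Delta f(y,v,t)|\le|f(y+tv)|+|f(y)|=o(t)$$

uniformly in $y\in ktB$. Hence $p(v)=0$.

c) ⇒ b). The only linear functional that is nowhere positive is zero.

b) ⇒ c). The set $C=\{v\mid p(v)<1\}$ is convex and contains $0$. Suppose that $C\ne X$. By (S) and rescaling, some $\xi\ne0$ satisfies $\langle\xi,\cdot\rangle\le1$ on $C$. Whenever $c>p(v)$ we have $v/c\in C$, and so $\langle\xi,v\rangle\le c$. This means that $\xi\in\partial^wf(0)$, contrary to b). Thus $0\le p(v)<1$ for every $v$, and homogeneity gives $p(v)=0$.

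c) ⇒ a). Choose a basis $e^1,\dots,e^n$ in which every $v\in B$ has coordinates $v_i\in[-1,1]$; a large multiple of any basis will do. Put $e^0=-2(e^1+\dots+e^n)$. Since $v=e^0+\sum_{i=1}^n(2+v_i)e^i$, we have

$$B\subset\{e^0\}+[1,3]e^1+\dots+[1,3]e^n.\tag{2}$$

Proposition 1 a), b) gives

$$p(B)\le p(e^0)+3p(e^1)+\dots+3p(e^n)=0.$$

By Proposition 1 c), $\sup_{h\in tB}|f(h)|=o(t)$, which is a). □

Theorem 1 is now proved. We turn to the statements that [5, Theorems 2, 3 and 5] make in arbitrary dimension. Recall that $\zeta$ is the Gâteaux differential of $f$ at $x$ if $\frac1t\Delta f(x,v,t)\to\langle\zeta,v\rangle$ as $t\downarrow0$ for every $v$. It is the Hadamard differential if this convergence is uniform on compact sets.

**Theorem 2.** *Let $X$ be any real Banach space, and let a), b), c) be the conditions of Theorem 1.*

*i) The implications a) ⇒ c) ⇒ b) hold.*

*ii) Condition c) holds if and only if b) holds and $f^w(x,\cdot)$ is bounded above on some open ball. In this case $\zeta$ is the Gâteaux differential of $f$ at $x$.*

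*iii) If b) holds and $f$ is Lipschitz near $x$, then $\zeta$ is the Hadamard differential of $f$ at $x$.*

*Proof.* i) The proofs of these implications did not use the dimension.

ii) Necessity is clear. Conversely, if $p(v)<M$ on an open ball $U$, where $M>0$, then $C$ contains $U/M$. So (S) applies, and the proof of b) ⇒ c) is unchanged. By (1), condition c) gives $p(F)=0$ for every nonempty finite set $F$. Now apply Proposition 1 c) with $V=\{v,-v\}$.

iii) Let $K$ be a Lipschitz constant of $f$ near $0$. Then $p(\varepsilon B)\le K\varepsilon$ for all $\varepsilon>0$, so ii) applies. A nonempty compact set $V$ lies in $F+\varepsilon B$ for some finite $F$, whence $p(V)\le p(F)+p(\varepsilon B)\le K\varepsilon$. Thus $p(V)=0$ for every such $V$, and we apply Proposition 1 c) to $V\cup(-V)$. □

In [5, Theorem 2], condition c) and Gâteaux differentiability are asserted under b) alone. The proof there represents $f^w(x,\cdot)$ as the support function of $\partial^wf(x)$, but [5, Proposition 3 c)] provides this representation only when $f^w(x,\cdot)$ is bounded above on $B$. Without a boundedness hypothesis both conclusions can fail, even for a continuous function.

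**Example 2.** On $X=\ell^2$, with unit vectors $e^n$, let

$$f(u)=\sum_{n=1}^\infty\min\{8^nu_n^2,\ 2^{-n}\}.$$

Then $f$ is continuous and $\partial^wf(0)=\{0\}$, but $f^w(0,\cdot)\not\equiv0$ and $f$ has no Gâteaux differential at $0$.

Indeed, the series converges uniformly. Since $f\ge0=f(0)$, we have $0\in\partial^wf(0)$. A step along $\pm e^n$ changes only the $n$-th term, so

$$\Delta f(y,\pm e^n,t)\le8^n(k+1)^2t^2\qquad\text{for }y\in ktB.$$

Hence each $\xi\in\partial^wf(0)$ vanishes on every $e^n$, and is zero. A Gâteaux differential would also be zero, because $0\le f(te^n)\le8^nt^2$. However, for $v=(2^{-n})_{n\ge1}$ and $t=2^{-m}$, the $m$-th term of $f(tv)$ equals $t$. Therefore $f^w(0,v)\ge\limsup_{t\downarrow0}f(tv)/t\ge1$.

## 4 Final Remarks

The weakened derivative controls a step only when its length is not too small compared with the distance of its starting point from $x$. This is why the coordinates are sorted in [5, Theorem 4]. In (2) all the coefficients lie in $[1,3]$, so short steps never occur. The orthants, the sorting and the estimates along the path then disappear, and uniformity follows from the same two inequalities that give sublinearity. The identity $f^w(x,-v)=(-f)^w(x,v)$, the two-sided limit of [5, Remark 1] and the conjugate functions of [5, Proposition 3] are not needed either.

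Several ingredients are borrowed. The computations in Proposition 1 a), b) are those of [5, Proposition 1 a)], which follow Clarke [2], here carried out uniformly over sets. The implication a) ⇒ c) and the finite covering in Theorem 2 iii) are argued as in [5]. The vectors $e^0,\dots,e^n$ form a minimal positive basis in the sense of Davis [3]. The shift along the diagonal recalls the comparison with diagonal points that is used for monotone functions of several variables; see [1] for that setting. A differentiability criterion close to the equivalence of a) and c), stated in terms of angular partial derivatives, is due to Dzagnidze; see [4]. The contribution of this note is the combination of Proposition 1 with the inclusion (2), together with the correction supplied by Theorem 2 ii) and Example 2.
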